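# Tradeoff Between Window Length and Extraction Time in Deflationary Peak Minimization for QAM Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Erdogan's deflationary peak minimization algorithm is known to converge globally if its data window contains, up to sign, every corner of the joint constellation. For $p$ sources this takes at least $4^p/2$ samples. We determine how long the algorithm takes on much shorter windows. Consider noiseless unitary mixtures of i.i.d. square QAM sources and a random initial separator. We show that the number $T$ of iterations needed to extract the first source with window length $\Omega$ satisfies $\log T\,\log\Omega\sim 2Ap$ in probability as $p\to\infty$, where $A$ is an explicit constant of the constellation. For the original algorithm, which reuses one window, we prove this law and convergence to a perfect separator when $\sqrt{p\log p}\ll\log\Omega\ll p/\log p$. If each iteration takes a fresh window, the law holds when $1\ll\log\Omega\ll p/\log p$.**

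***Index Terms*—Blind source separation (BSS), convergence time, deflation, large deviations, subgradient.**

## I. Introduction

Bounded sources can be separated by making the output of a linear separator as narrow as possible. Pham [2] obtained a criterion of this kind from order statistics, and Erdogan [3] proposed minimizing the output peak. Vrins *et al.* [4] proved that the exact range criterion has no spurious optima and studied its estimation from samples.

In [1], Erdogan proved global convergence of an actual algorithm. Each iteration locates the sample with the largest output, moves the separator against that sample with a relaxation step of Polyak's type [5], and renormalizes. The proof assumes that the peak over the window equals the peak over the ensemble for every separator. For $p$ QAM sources, the window must then contain all $4^p$ corners of the joint constellation, up to sign.

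This assumption is far from satisfied in the first simulation of [1]. It uses five 64-QAM sources and 2000 samples, so the probability of seeing even one corner is below $0.002$. The algorithm succeeds nevertheless. It is therefore natural to ask what the missing corners cost.

In this paper, we show that they cost time, and we find the exact exponent. For noiseless unitary mixtures of i.i.d. square QAM sources and a random start, extracting the first source takes

$$T=\exp\left(\frac{(2A+o(1))\,p}{\log\Omega}\right)$$

iterations as $p\to\infty$. We prove this for the unmodified algorithm when $\sqrt{p\log p}\ll\log\Omega\ll p/\log p$, and we show that it converges to a perfect separator with probability tending to one. Thus the window length sufficient for convergence drops from exponential in $p$ to $\exp(p^{1/2+o(1)})$. With a fresh window at each iteration, the formula holds for $1\ll\log\Omega\ll p/\log p$.

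The delay arises because the algorithm's own fluctuations hold the separator in a fully mixed state. Such trapping was found for online independent component analysis by Rattray [6] and by Wang and Lu [7]. Ben Arous *et al.* [8] obtained polynomial escape times for online gradient methods with small steps. Azizian *et al.* [9] obtained sharp exponential convergence times for smooth costs with independently drawn gradients, in fixed dimension. These results do not cover the present algorithm: its cost is nonsmooth, its step is set by an extreme value, the dimension grows, and the same data are used for superpolynomially many iterations.

We use three classical ideas: exponential tilting as in Bahadur and Rao [10], the quasipotential of Freidlin and Wentzell [11], and exponential drift bounds as in Hajek [12]. The new steps are to identify the law of the selected sample, to control all coordinates until one source emerges, and to show that a reused window behaves like a fresh one throughout that time.

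Section II describes the setup, and Section III gives the algorithm and the main theorem. Sections IV and V prove the theorem for fresh and reused windows, respectively. Section VI gives examples, and Section VII concludes.

## II. Blind Source Separation Setup

We make the following assumptions.

- The $p$ sources are independent, i.i.d. in time, and uniform on a fixed square QAM constellation. Their real and imaginary parts are uniform on $\mathcal A=\{\pm d,\pm3d,\dots,\pm(L-1)d\}$, with $L$ even. We choose $d$ to give these parts unit variance and put $M=(L-1)d$.
- There is no noise, and whitening is exact. Hence the map from the sources to the whitened mixtures is unitary.

Put $n=2p$. As in [1, eqs. (34)–(36)], the real part of the separator output at time $k$ is $\langle g,s(k)\rangle$. Here $g\in\mathbb R^n$ is the unit vector describing the overall mapping, and the $s(k)$ are independent and uniform on $\mathcal A^n$. The perfect separators are the vectors $\pm e_j$. We measure separation by the signal to distortion ratio of the real output,

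$$\mathrm{SDR}(g)=\frac{\|g\|_\infty^2}{1-\|g\|_\infty^2}.$$

The cumulant generating function of the alphabet is

$$\Lambda(v)=\log\frac{\sinh(Ldv)}{L\sinh(dv)}=\sum_{k\ge1,\;L\nmid k}\log\left(1+\frac{L^2d^2v^2}{\pi^2k^2}\right).$$

The series shows that $\Lambda'(v)/v$ decreases strictly from $1$ to $0$ on $(0,\infty)$. On the whole real line,

$$\Lambda(v)\le v^2/2,\qquad 0<\Lambda''(v)\le M^2,\qquad \Lambda''(v)=1+O(v^2).\tag{1}$$

Let $\pi_v$ be the law on $\mathcal A$ with $\pi_v(\sigma)\propto e^{v\sigma}$. Its mean is $\Lambda'(v)$. Its variance and third absolute central moment decay exponentially as $|v|\to\infty$.

## III. Deflationary Algorithm and Its Extraction Time

We study the first phase of the algorithm in [1, eqs. (19), (20)]. At iteration $i$, select from a window of $\Omega$ samples the one maximizing $|\langle g^{(i)},s(k)\rangle|$, with ties going to the smallest $k$. Reverse its sign if its output is negative, and call the result the *peak sample* $s^{(i)}$. The update is

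$$g^{(i+1)}=\frac{g^{(i)}-\mu^{(i)}s^{(i)}}{\|g^{(i)}-\mu^{(i)}s^{(i)}\|},\qquad 
\mu^{(i)}=\frac{\langle g^{(i)},s^{(i)}\rangle-M}{2\|s^{(i)}\|^2}.\tag{2}$$

In [1] one window is *reused* at all iterations. We also consider *fresh* windows, drawn independently at each iteration. For $\gamma>0$, let $T_\gamma$ be the first $i$ with $\mathrm{SDR}(g^{(i)})>\gamma$.

To define the constant $A$, let $x_*$ be the unique positive solution of $\Lambda'(x_*)=\frac34x_*$. Note that $x_*<4M/3$. Put

$$H(x,y)=\tfrac34xy+\Lambda(x-y)-\Lambda(x).\tag{3}$$

This function is strictly convex in $y$, vanishes at $y=0$, and satisfies $H(-x,-y)=H(x,y)$. For $0<x<x_*$, its slope at $y=0$ is negative, while $H(x,x)>0$ by (1). It therefore has a unique positive root $h(x)<x$.

Set $h(x)=0$ for $x=0$ and for $x\ge x_*$, and extend $h$ as an odd function. Then $h$ is continuous, and for $x\ge0$,

$$H(x,y)<0\ \text{ if }0<y<h(x),\qquad H(x,y)>0\ \text{ if }y>h(x).\tag{4}$$

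Finally, define

$$U(x)=\int_0^{|x|}h(v)\,dv,\qquad A=U(x_*)=\max U>0.\tag{5}$$

*Theorem 1:* Fix the constellation and $\gamma>0$. Let $g^{(0)}$ be uniform on the unit sphere and independent of the data. Let $p\to\infty$ with $\log\Omega=o(p/\log p)$, and suppose that one of the following holds:

- (F) the windows are fresh and $\Omega\to\infty$;
- (R) the window is reused and $\log\Omega/\sqrt{p\log p}\to\infty$.

Then

$$\frac{\log\Omega\;\log T_\gamma}{2p}\longrightarrow A\qquad\text{in probability}.\tag{6}$$

For each fixed $A'<A$, with probability tending to one, the SDR stays below $x_*^2/(2\log\Omega)$ during the first $\exp(2A'p/\log\Omega)$ iterations. In case (R), with probability tending to one, $g^{(i)}$ converges to a perfect separator as $i\to\infty$.

The idea of the proof is as follows. After rescaling, each coordinate moves approximately as

$$x\mapsto x+\eta\left(\tfrac34x-s\right),\qquad s\sim\pi_x,\qquad \eta=\frac{\log\Omega}{2p}.$$

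The mean motion points toward zero when $|x|<x_*$ and away from zero when $|x|>x_*$. A source is extracted when one coordinate crosses this barrier, which takes about $e^{A/\eta}$ steps.

## IV. Convergence Analysis for Fresh Windows

### A. Rescaling

Put

$$\tau=\sqrt{2\log\Omega},\qquad \eta=\frac{\tau^2}{2n},\qquad \epsilon=\frac1\tau+\sqrt\eta .$$

In both cases of Theorem 1, $\tau\to\infty$ and $\eta\log n\to0$. In particular, every fixed power of $n$ is $e^{o(1/\eta)}$. Claim (6) says that $\eta\log T_\gamma\to A$.

Let $\beta(v)=(\|v\|^2-\|v\|_\infty^2)^{1/2}$. This is the distance from $v$ to the union of the coordinate axes, so it is 1-Lipschitz. Define the *state*

$$x=\tau g/\beta(g).$$

Call the first index maximizing $|x_j|$ the *leading* index, and let $\sum'$ omit it. Then $\sum'x_j^2=\tau^2$ and $\|x\|_\infty^2=\tau^2\,\mathrm{SDR}(g)$. Put $Q=\tau^{-2}\sum'x_j^4$.

Fix a small $\delta>0$ and let $a=x_*-\delta$. A state is *regular* if

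- (S1) $\|x\|_\infty\le\sqrt\gamma\,\tau$;
- (S2) $|x_j|\le a$ for every nonleading $j$;
- (S3) $Q\le\epsilon$.

At a regular state, $\beta(g)\ge(1+\gamma)^{-1/2}$, and the Cauchy–Schwarz inequality gives

$$\sum\nolimits'|x_j|^3\le\sqrt\epsilon\,\tau^2.\tag{7}$$

All estimates below hold for large $p$, uniformly over regular states. Positive constants $c,C$ may depend on the constellation, $\gamma$, $\delta$ and any fixed tolerance $\kappa$. Constants in $O(\delta)$ do not depend on $\delta$, and those in $O(\kappa)$ do not depend on $\kappa$.

### B. Law of the Peak Sample

Let $P_\lambda=\prod_j\pi_{\lambda x_j}$, so that $P_0$ is the law of one sample. Call an index set $J$ *admissible* if $|J|\le2$ and $|x_j|\le4M$ for $j\in J$. Define

$$Z_J=\sum_{j\notin J}x_js_j,\qquad \Psi_J(\lambda)=\sum_{j\notin J}\Lambda(\lambda x_j),\qquad I_J(\lambda)=\lambda\Psi_J'(\lambda)-\Psi_J(\lambda).$$

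We drop the subscript when $J$ is empty.

*Lemma 1:* For regular $x$, admissible $J$, $\lambda\in[1/2,2]$ and $w$ in a fixed bounded interval,

$$\Psi_J'(\lambda)=(1+o(1))\lambda\tau^2,\qquad I_J(\lambda)=(1+o(1))\lambda^2\log\Omega,\tag{8}$$

$$P_0\big(Z_J>\Psi_J'(\lambda)+w\big)=\frac{1+o(1)}{\lambda\tau\sqrt{2\pi}}\,e^{-I_J(\lambda)-\lambda w}.\tag{9}$$

Formula (9) also holds with $\ge$ in place of $>$.

*Proof:* By (1), the nonleading terms contribute $\lambda^2\tau^2/2$, $\lambda\tau^2$ and $\tau^2$ to $\Psi_J$, $\Psi_J'$ and $\Psi_J''$, up to errors $O(\epsilon\tau^2+1)$. The leading term contributes $O(\tau)$, $O(\tau)$ and $O(1)$. This proves (8).

Put $Y=Z_J-\Psi_J'(\lambda)$. The left side of (9) equals

$$e^{-I_J(\lambda)}E_\lambda\big[e^{-\lambda Y}1_{Y>w}\big].$$

Under $P_\lambda$, $Y$ is a sum of independent centered variables with total variance $(1+o(1))\tau^2$. By (7), their third absolute moments sum to $O(\sqrt\epsilon\,\tau^2+1)$. The Berry–Esseen theorem bounds the distance between the distribution function of $Y$ and the matching Gaussian one by a constant times this sum divided by $\tau^3$. The distance is thus $o(1/\tau)$.

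The function $e^{-\lambda y}1_{y>w}$ has bounded total variation, and its Gaussian expectation is $(1+o(1))e^{-\lambda w}/(\lambda\tau\sqrt{2\pi})$. This gives (9). ∎

For the peak sample $s$, write $Z=\langle x,s\rangle$ and $W=\tau^{-2}\sum'x_j^3s_j$.

*Lemma 2:* At a regular state, the peak sample of a fresh window has the following properties for each fixed $\kappa>0$.

- (P1) $\Pr(Z>v\tau^2+C\tau)\le4\Omega^{1-v^2}$ for all $v\ge1$.
- (P2) Except with probability $e^{-c\tau^2}$, both $Z/\tau^2$ and $\|s\|^2/n$ are within $\kappa$ of $1$.
- (P3) Except with probability $e^{-c\tau}$, we have $W\ge\tau^{-2}\sum'x_j^3\Lambda'(x_j)-\kappa\epsilon$.
- (P4) For admissible $J$, the law of $(s_j)_{j\in J}$ is within $o(1)$ of $\prod_{j\in J}\pi_{x_j}$ in total variation.

*Proof:* The leading term of $Z$ is $O(\tau)$. Chernoff's bound with (1), followed by a union bound over the window, gives (P1). By Hoeffding's inequality, all samples satisfy the norm condition in (P2), except with probability $2\Omega e^{-cn}$.

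We may take $\kappa<1/4$. By Lemma 1, a given sample has $\langle x,s(k)\rangle>(1-\kappa)\tau^2$ with probability at least $\Omega^{\kappa-1}$. Each half of the window therefore contains such a sample, except with probability $2\exp(-\Omega^\kappa/3)$. Let $z$ be the second largest value of $|\langle x,s(k)\rangle|$. Using (P1) as well, we find that both $Z/\tau^2$ and $z/\tau^2$ are within $\kappa$ of $1$, except with probability $e^{-c\tau^2}$. This proves (P2).

Now condition on the position of the peak and on all other samples, with $|z/\tau^2-1|\le\kappa$. The peak sample then has the law $P_0$ conditioned on $Z>z$ or on $Z\ge z$, according to the tie rule.

Write $z=\Psi_J'(\lambda)$, so that $|\lambda-1|\le\kappa+o(1)$. Apply (9) with $w=-\sum_{j\in J}x_j\sigma_j$. It shows that the conditional probability of $(s_j)_{j\in J}=\sigma$ is proportional to

$$(1+o(1))\exp\Big(\lambda\sum_{j\in J}x_j\sigma_j\Big).$$

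Since $\kappa$ is arbitrary, (P4) follows.

For empty $J$, (9) shows that the conditional law is at most $C\tau P_\lambda$. The mean of $W$ under $P_\lambda$ differs from $\tau^{-2}\sum'x_j^3\Lambda'(x_j)$ by at most $M^2|\lambda-1|\epsilon$. Since $\sum'x_j^6\le a^2\epsilon\tau^2$, Hoeffding's inequality bounds the $P_\lambda$-probability of a further deviation $\kappa\epsilon$ by $e^{-c\epsilon\tau^2}\le e^{-c\tau}$. Rescaling $\kappa$ gives (P3). ∎

The rest of this section uses only that, at each regular state, (P1)–(P4) hold conditionally on the past.

### C. Effect of One Iteration

A superscript $+$ marks a value after one iteration from a regular state. Write $\beta=\beta(g)$ and $t=\langle g,s\rangle$. Then (2) becomes

$$x^+=(1+\xi)(x-u\eta s),\tag{10}$$

where

$$u=\frac{\tau\mu}{\beta\eta}=\frac{n}{\|s\|^2}\left(\frac Z{\tau^2}-\frac M{\beta\tau}\right),\qquad 1+\xi=\frac{\beta}{\beta(g-\mu s)}.$$

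Since $0\le t\le M+\beta\|s\|$ and $\|s\|^2\ge d^2n$, we have $\|\mu s\|\le\beta/2$. Hence $u^2\eta\le C$, and the Lipschitz property gives $2/3\le1+\xi\le2$.

Moreover, $\|g-\mu s\|^2=1-3\mu^2\|s\|^2-2\mu M$ and $\|g-\mu s\|_\infty^2=\|g\|_\infty^2+O(|\mu|)$. Therefore

$$(1+\xi)^{-2}=1-\tfrac32u^2\eta\,\frac{\|s\|^2}{n}+O\left(\frac{|u|\eta}{\tau}\right).$$

It follows that $|\xi|\le C\eta(1+u^2)$ always. By (P2), for each fixed $\kappa$,

$$|u-1|\le\kappa,\qquad |\xi/\eta-\tfrac34|\le\kappa,\tag{11}$$

except with probability $e^{-c\tau^2}$.

Exceptional events are handled by the following bound. If $\Pr(\mathcal E)\le e^{-c\tau}$, then for every fixed $C_1$,

$$E\big[e^{C_1\sqrt\tau(1+u^2)}1_{\mathcal E}\big]\to0.\tag{12}$$

Indeed, $|u|\le C(1+Z/\tau^2)$, so the region $Z\le3\tau^2$ contributes at most $e^{C\sqrt\tau-c\tau}$. By (P1), the rest contributes at most $\sum_{k\ge3}4e^{C\sqrt\tau k^2}\Omega^{1-(k-1)^2}=o(1)$.

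*Lemma 3:* The following hold at a regular state.

(a) If $\phi$ is a fixed function with bounded, uniformly continuous derivative and $J$ is admissible, then

$$E\exp\Big(\frac1\eta\sum_{j\in J}[\phi(x_j^+)-\phi(x_j)]\Big)=\exp\Big(\sum_{j\in J}H(x_j,\phi'(x_j))\Big)+o(1).$$

(b) The function $R=\exp(4AQ/(\epsilon\eta))$ satisfies $ER^+\le R+Ce^{A/\eta}$.

*Proof:* (a) For $j\in J$ we always have $|x_j^+-x_j|\le C\eta(1+u^2)$. By (12), we may thus restrict to the event (11). There the exponent is

$$\sum_{j\in J}\phi'(x_j)\left(\tfrac34x_j-s_j\right)+O(\kappa)+o(1).$$

Apply (P4) and (3), and let $\kappa\to0$.

(b) Omitting the old leading index in place of the new one can only increase $Q^+$. Expanding (10), and using $n/\tau^2=1/(2\eta)$ and $u^2\eta\le C$, we obtain

$$Q^+\le(1+\xi)^4\big(Q-4u\eta W+Cu^2\eta^2\big).$$

By (7), $|W|\le M\sqrt\epsilon$. Since $\epsilon\ge1/\tau$, we always have $(Q^+-Q)/(\epsilon\eta)\le C\sqrt\tau(1+u^2)$. So (12) applies again.

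Put $\rho=\Lambda'(a)/a>3/4$. By (S2) and (P3), $W\ge\rho Q-\kappa\epsilon$ outside an exceptional event. With (11) and $\eta=o(\epsilon)$, this gives

$$\frac{Q^+-Q}{\epsilon\eta}\le-(4\rho-3)\frac Q\epsilon+O(\kappa)+o(1).$$

Choose $\kappa$ small. If $Q\ge\epsilon/4$, the right side is at most $-c$, and so $ER^+\le R$. Otherwise $ER^+\le CR\le Ce^{A/\eta}$. ∎

### D. Number of Iterations

A uniform unit vector has $\|g\|_\infty^2\le C(\log n)/n$ with probability tending to one, and $E\|g\|_4^4=3/(n+2)$. We may therefore condition on an initial state with $\|x^{(0)}\|_\infty\le\delta$ and $Q\le\epsilon/4$. Let $\zeta$ be the first time at which the state is not regular.

*Step 1: Upper bound on $\zeta$.* Define

$$\bar U(x)=\int_0^x\Big(h(|v|)+\frac\delta{1+v^2}\Big)dv,\qquad G=e^{\bar U(\|x\|_\infty)/\eta}.$$

The function $\bar U$ is increasing, and $U\le\bar U\le A+2\delta$ on $[0,\infty)$. We claim that at every regular state

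$$EG^+\ge(1+c/\tau)\,G.\tag{13}$$

By symmetry, take the leading coordinate to be $x_1\ge0$. Then $G^+\ge e^{\bar U(x_1^+)/\eta}$.

If $x_1\le4M$, then (4) and compactness give $H(x_1,\bar U'(x_1))\ge c$. Lemma 3(a) then yields (13).

If $x_1>4M$, then (10) and (11) with $\kappa=0.01$ give $x_1^+\ge(1+0.4\eta)x_1$. On that event, by (S1),

$$\bar U(x_1^+)-\bar U(x_1)\ge\frac{0.4\,\eta\,\delta x_1}{1+4x_1^2}\ge\frac{c\eta}\tau .$$

The event has probability at least $1-e^{-c\tau^2}$, so (13) holds again.

Sum the expected increments of $G$ up to $\zeta$. Since $G\le e^{(A+2\delta)/\eta}$, we get

$$E\zeta\le E\sum_{i<\zeta}e^{U(\|x^{(i)}\|_\infty)/\eta}\le C\tau e^{(A+2\delta)/\eta}.\tag{14}$$

Thus $\zeta\le e^{(A+3\delta)/\eta}$ with probability tending to one.

*Step 2: A source is extracted at time $\zeta$.* By Lemma 3(b), optional stopping and (14), the mean of $R$ at time $\zeta$ is at most $C\tau e^{(2A+2\delta)/\eta}$. Failure of (S3) means $R>e^{4A/\eta}$, so its probability tends to zero.

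For (S2), define

$$V_j=e^{(1-\delta)U(x_j)/\eta}.$$

By (4), $H(x,(1-\delta)h(x))$ is nonpositive everywhere and at most $-c$ for $\delta\le|x|\le a$.

Consider $V_jV_k$, with $j\ne k$, at a regular state. One of the two indices, say $k$, has $|x_k|\le a$. If $|x_j|>4M$, then $V_j$ is at its maximum and cannot increase, and we apply Lemma 3(a) with $J=\{k\}$. Otherwise we apply it with $J=\{j,k\}$.

In both cases the mean of the product does not increase if $|x_k|\ge\delta$. If $|x_k|<\delta$, it at most doubles, and $U(x_k)\le\delta$. Therefore

$$E[V_j^+V_k^+]\le V_jV_k+2e^{(\delta+U(\|x\|_\infty))/\eta}.$$

By optional stopping and (14), the mean of $V_jV_k$ at time $\zeta$ is at most $C\tau e^{(A+3\delta)/\eta}$.

If (S2) fails, some pair has

$$V_jV_k\ge e^{2(1-\delta)U(a)/\eta}=e^{(2A-O(\delta))/\eta}.$$

For small $\delta$, a union bound over fewer than $n^2$ pairs shows that this has vanishing probability. Hence, with probability tending to one, it is (S1) that fails, and $T_\gamma=\zeta$.

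*Step 3: Lower bound.* Let $\zeta_1$ be the first time at which $\|x\|_\infty>a$. Before $\min(\zeta,\zeta_1)$, Lemma 3(a) gives $EV_j^+\le V_j+2e^{\delta/\eta}$ for every $j$. At time $\zeta_1$, some $V_j$ is at least $e^{(1-\delta)U(a)/\eta}$. For any integer $N$, optional stopping yields

$$\Pr\big(\zeta_1\le\min(\zeta,N)\big)\le n(2N+1)\,e^{-(A-O(\delta))/\eta}.$$

Given $A'<A$, this tends to zero for $N=\lceil e^{A'/\eta}\rceil$ if $\delta$ is small enough. By Step 2, $\zeta_1\le\zeta=T_\gamma$ with probability tending to one. Hence $T_\gamma\ge\zeta_1>N$ with probability tending to one. Before $\zeta_1$, the SDR is below $x_*^2/\tau^2$.

Since $\delta$ is arbitrary, Theorem 1 is proved in case (F).

## V. Convergence Analysis for a Reused Window

With a reused window, each selection gives information about all the other samples. We show that this information has almost no effect on the next selection.

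Put $m=\lceil e^{2A/\eta}\rceil$. Condition (R) gives

$$\eta\tau^2/\log n\to\infty,\qquad \log n=o(\tau),\qquad m=\Omega^{o(1)}.\tag{15}$$

For a regular state $x^{(i)}$, define $\lambda_i$ by $I(\lambda_i)=\log(\Omega/n^2)$. Put $q_i=\Psi'(\lambda_i)$ and

$$B_i=\{s\in\mathcal A^n:\ |\langle x^{(i)},s\rangle|\ge q_i\}.$$

By Lemma 1,

$$\lambda_i=1+o(1),\qquad q_i=(1+o(1))\tau^2,\qquad P_0(B_i)\asymp\frac{n^2}{\tau\Omega}.\tag{16}$$

Let $\bar x^{(l)}$ be $x^{(l)}$ with its leading entry set to zero. Call a time $i$ *good* if $i\le m$, the states $x^{(0)},\dots,x^{(i)}$ are regular, and

$$s^{(l)}\in B_l\quad\text{and}\quad|\langle x^{(i)},s^{(l)}\rangle|\le0.8\tau^2\qquad\text{for all }l<i,\tag{17}$$

$$|\langle x^{(i)},\bar x^{(l)}\rangle|\le0.8\tau^2\qquad\text{for all }l\le i-n.\tag{18}$$

Let $\zeta_0$ be the first time that is not good. We analyze a hybrid process that reuses the window at iterations $i<\zeta_0$ and takes fresh windows afterwards. The *past* consists of $g^{(0)}$ and the positions, signs and values of the earlier peak samples.

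### A. Conditional Law of the Peak Sample

*Lemma 4:* At each time $i<\zeta_0$, properties (P1)–(P4) hold conditionally on the past. Moreover, $s^{(i)}\in B_i$ except with probability $e^{-n}$, and on $B_i$ the conditional law of $s^{(i)}$ is at most $4n^2P_{\lambda_i}$.

*Proof:* Put $B=\bigcup_{l<i}B_l$. By (15) and (16), $P_0(B)\le\Omega^{-1+o(1)}$. We first prove

$$\Omega\,P_0(B_i\cap B)=o(1).\tag{19}$$

Fix $l<i$, and put $v=\lambda_lx^{(l)}$ and $w=\pm\lambda_ix^{(i)}$. Apply Chernoff's bound to $\langle(v+w)/2,s\rangle$. Since $\Lambda$ is convex and $\Lambda''\ge c$ on $[-2a,2a]$,

$$P_0\big(\langle v,s\rangle\ge\lambda_lq_l,\ \langle w,s\rangle\ge\lambda_iq_i\big)\le\frac{n^2}\Omega\exp\Big(-c\sum\nolimits''(v_j-w_j)^2\Big).$$

Here $\sum''$ omits the leading indices of both states.

Take $\sigma=s^{(l)}$ if $l>i-n$, and $\sigma=\bar x^{(l)}$ otherwise. By (17) and (18),

$$\langle v-w,\sigma\rangle\ge(0.2-o(1))\tau^2 .$$

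The omitted indices contribute only $O(\tau)$ to this inner product. Hence $\sum''(v_j-w_j)^2\ge c\tau^4/\|\sigma\|^2$. Summing over $l$ and over signs gives

$$\Omega P_0(B_i\cap B)\le4n^2\big(ne^{-c\tau^4/n}+me^{-c\tau^2}\big).$$

By (15), this proves (19).

Given the past, the samples at positions never selected are independent. The sample at such a position $k$ has the law $P_0$ conditioned on the set $K_k$ of values that would have lost all earlier comparisons. By (17), the complement of $K_k$ lies in $B$. In particular, this law is at most $2P_0$.

By (16) and (19), each of these samples lies in $B_i$ with probability at least $cn^2/(\tau\Omega)$. There are at least $\Omega/2$ of them, so one lies in $B_i$ except with probability $e^{-n}$.

The earlier peak samples lie outside $B_i$ by (17). Thus, whenever $\langle x^{(i)},\sigma\rangle\ge q_i$,

$$\Pr(s^{(i)}=\sigma\mid\text{past})\le4\Omega P_0(\sigma)\le4\Omega e^{-I(\lambda_i)}P_{\lambda_i}(\sigma)=4n^2P_{\lambda_i}(\sigma).$$

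The union bounds in Lemma 2, with an extra factor 2, give (P1) and (P2). The lower bound on $Z$ now follows from $Z\ge q_i$. The Hoeffding bound in Lemma 2 gives (P3), because $n^2=e^{o(\tau)}$.

For (P4), construct the conditioned window from a fresh one. At an unselected position $k$, keep the fresh sample if it lies in $K_k$, and otherwise redraw it from $P_0(\cdot\mid K_k)$. At the selected positions, insert the known values. The two windows have the same samples in $B_i$, at the same positions, except with probability at most

$$\Omega P_0(B_i\cap B)+2\Omega P_0(B)P_0(B_i)+mP_0(B_i)=o(1).$$

Their peak samples therefore agree with probability $1-o(1)$, and (P4) follows from Lemma 2. ∎

By Lemmas 2 and 4, all conclusions of Section IV-D hold for the hybrid process. It remains to show that no switch to fresh windows occurs before a source is extracted.

### B. Decay of the Correlation With the Past

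*Lemma 5:* With probability tending to one, $\zeta_0=\zeta$.

*Proof:* We have $\zeta_0\le m+1$. By (15), with probability tending to one, every iteration $k<\zeta_0$ has $s^{(k)}\in B_k$ and satisfies the inequalities of (P2) and (11) with $\kappa=0.01$.

Fix $l<\zeta_0$. Take either $\sigma=s^{(l)}$ and $k_0=l+1$, or $\sigma=\bar x^{(l)}$ and $k_0=l$. In both cases $\sigma$ has bounded entries and is known at time $k_0$. For $k\ge k_0$, put

$$z_k=\langle x^{(k)},\sigma\rangle,\qquad D_k=\langle s^{(k)},\sigma\rangle-\sum_j\Lambda'(\lambda_kx_j^{(k)})\,\sigma_j .$$

Set $D_k=0$ instead if $k\ge\zeta_0$ or $s^{(k)}\notin B_k$. By (1) and (7), the subtracted sum equals $\lambda_kz_k+o(\tau^2)$. On the event above, (10) therefore gives

$$|z_{k+1}|\le(1-\eta/5)|z_k|+2\eta|D_k|+o(\eta\tau^2),\qquad k_0\le k<\zeta_0.\tag{20}$$

For fixed $b>0$, Lemma 4, Hoeffding's lemma and (15) give

$$E\big[e^{b\eta|D_k|}\mid\text{past}\big]\le1+8n^2e^{Cb^2\eta^2n}\le e^{Cb^2\eta\tau^2},$$

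with $C$ independent of $b$. Over any given block of $\lceil1/\eta\rceil$ consecutive iterations, it follows that

$$\Pr\Big(\eta\sum|D_k|>0.01\tau^2\Big)\le e^{(2Cb^2-0.01b)\tau^2}\le e^{-c\tau^2}$$

for a small enough $b$. There are $O(m^2)$ choices of $\sigma$ and the block. So, with probability tending to one, $\eta\sum|D_k|\le0.01\tau^2$ for all of them.

Iterate (20), grouping the terms into such blocks. Since $0.02/(1-e^{-1/5})<0.12$,

$$|z_i|\le(1-\eta/5)^{i-k_0}|z_{k_0}|+0.12\tau^2,\qquad k_0\le i\le\zeta_0.$$

For $\sigma=s^{(l)}$, (10) and $\eta n=\tau^2/2$ give

$$|z_{k_0}|=(1+\xi)\,\big|Z-u\eta\|s^{(l)}\|^2\big|\le0.53\tau^2,$$

where $\xi$, $Z$ and $u$ belong to iteration $l$. For $\sigma=\bar x^{(l)}$, we have $z_{k_0}=\tau^2$ and $(1-\eta/5)^n\to0$.

Thus (17) and (18) hold at time $\zeta_0$, which forces $\zeta_0=\min(\zeta,m+1)$. By (14), $\zeta\le m$ with probability tending to one. ∎

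On the event of Lemma 5, the hybrid process coincides with the reused-window algorithm up to time $\zeta$. This proves (6) and the SDR bound in case (R).

### C. Convergence to a Perfect Separator

With probability tending to one, the window has the following property: for every $j$ and every unit vector $v\perp e_j$, some sample has $s_j=M$ and $\langle v,s\rangle\ge1/2$.

To see this, fix $j$ and $v$. Since $E\langle v,s\rangle^4\le3$, the Paley–Zygmund inequality and symmetry give

$$P_0(s_j=M,\ \langle v,s\rangle\ge0.7)\ge1/(24L).$$

Take a net of vectors $v$ with mesh $0.2/(M\sqrt n)$. A union bound over the net and over $j$ bounds the failure probability by $e^{O(n\log n)-\Omega/(24L)}=o(1)$.

By (6) with $\gamma=256M^2$, the algorithm reaches, with probability tending to one, a vector that up to order and sign has the form

$$g=(\alpha,\tilde g),\qquad \beta=\|\tilde g\|,\qquad \alpha>16M\beta .$$

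If $\beta=0$, the iteration is stationary. Otherwise the window property gives

$$t-M\ge M(\alpha-1)+\beta/2\ge\beta/4 .$$

Write the peak sample as $(s_1,\tilde s)$ and put $r=\mu/(16\beta)$. Then $r\ge1/(128M^2n)$. Since $\langle\tilde g,\tilde s\rangle\ge t-M$,

$$\|\tilde g-\mu\tilde s\|^2\le\beta^2-\tfrac32\mu(t-M)\le\beta^2(1-6r),\qquad \alpha-\mu s_1\ge\alpha(1-r).$$

The ratio $\beta/\alpha$ is thus multiplied by at most

$$\frac{1-3r}{1-r}\le1-2r\le1-\frac1{128M^2p}.$$

The argument applies again at every later iteration. Hence the iterates converge geometrically to a perfect separator, and the proof of Theorem 1 is complete.

## VI. Examples

*Example 1 (The constant):* For 4-QAM, $\Lambda(v)=\log\cosh v$ and $x_*\approx1.034$. Solving $H(x,h)=0$ gives the following approximate values.

| $x$ | 0.125 | 0.25 | 0.375 | 0.5 | 0.625 | 0.75 | 0.875 | 1 |
|---|---|---|---|---|---|---|---|---|
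| $h(x)$ | 0.062 | 0.120 | 0.171 | 0.209 | 0.229 | 0.222 | 0.174 | 0.054 |

Quadrature gives $A\approx0.155$, so the law reads $\log T_\gamma\,\log\Omega\approx0.31p$. These numerical values are not used in the proofs.

*Example 2 (Convergence without any corner):* Reuse a window of length $\lceil\exp(p^\nu)\rceil$, where $1/2<\nu<1$. For 16-QAM or larger constellations, the probability that it contains a corner is at most $\Omega(2/L)^{2p}\to0$. Still, with probability tending to one, the algorithm converges to a perfect separator, and

$$T_\gamma=\exp\big((2A+o(1))\,p^{1-\nu}\big).$$

*Example 3 (Polynomially many iterations):* Throughout the range of Theorem 1, $T_\gamma$ is superpolynomial in $p$. It becomes polynomial at the upper end of that range. Precisely, there is a $c>0$, depending on the constellation and on $\gamma$, such that a reused window of length $\lceil\exp(cp/\log p)\rceil$ gives

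$$\Pr\big(T_\gamma\le p^{3A/c}\big)\ge0.99\qquad\text{for all large }p.$$

Otherwise, for each $c=1/k$ we could choose a violating $p_k$ so large that $\log\Omega\ge p_k^{2/3}$. This sequence would satisfy the assumptions of Theorem 1 and contradict (6).

*Example 4 (Total number of samples):* With fresh windows, the algorithm reads $\Omega T_\gamma$ samples. In the range of Theorem 1, (6) and the arithmetic–geometric mean inequality give

$$\log(\Omega T_\gamma)\ge(2\sqrt{2A}-o(1))\sqrt p$$

with probability tending to one. Asymptotic equality holds when $\log\Omega\sim\sqrt{2Ap}$. For 4-QAM, the best choice in this range reads $\exp((c_0+o(1))\sqrt p)$ samples, with $c_0\approx1.11$.

## VII. Conclusion

We determined the exponent of the time that deflationary peak minimization needs to extract its first source. The analysis assumes

- noiseless unitary mixtures of i.i.d. square QAM sources, with $p\to\infty$;
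- a uniformly random initial separator;
- $\sqrt{p\log p}\ll\log\Omega\ll p/\log p$ for a reused window, or $1\ll\log\Omega\ll p/\log p$ for fresh windows.

Under these assumptions, $\log T_\gamma\,\log\Omega\sim2Ap$ in probability. With a reused window, the algorithm also converges to a perfect separator with probability tending to one, although the corner assumption of [1] fails.

We have not proved the law for shorter reused windows, in particular for windows of polynomial length. There the predicted number of iterations far exceeds the number of samples, so the same samples would be selected repeatedly and the argument of Section V does not apply. The later deflation phases are also outside the theorem, although its lower bound applies to any run that completes the first phase.

## References

[1] A. T. Erdogan, "Globally convergent deflationary instantaneous blind source separation algorithm for digital communication signals," *IEEE Trans. Signal Process.*, vol. 55, 2007, doi: 10.1109/TSP.2007.893214.

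[2] D.-T. Pham, "Blind separation of instantaneous mixtures of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, pp. 363–375, 2000.

[3] A. T. Erdogan, "A simple geometric blind source separation method for bounded magnitude sources," *IEEE Trans. Signal Process.*, vol. 54, pp. 438–449, 2006.

[4] F. Vrins, J. A. Lee, and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Netw.*, vol. 18, pp. 809–822, 2007.

[5] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Comput. Math. Math. Phys.*, vol. 9, pp. 14–29, 1969.

[6] M. Rattray, "Stochastic trapping in a solvable model of on-line independent component analysis," *Neural Comput.*, vol. 14, pp. 421–435, 2002.

[7] C. Wang and Y. M. Lu, "The scaling limit of high-dimensional online independent component analysis," in *Advances in Neural Information Processing Systems*, 2017, arXiv:1710.05384.

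[8] G. Ben Arous, R. Gheissari, and A. Jagannath, "Online stochastic gradient descent on non-convex losses from high-dimensional inference," *J. Mach. Learn. Res.*, vol. 22, 2021, arXiv:2003.10409.

[9] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations," 2025, arXiv:2503.16398.

[10] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, pp. 1015–1027, 1960.

[11] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Berlin, Germany: Springer, 2012.

[12] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, pp. 502–525, 1982.
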